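# Vertical Federated Learning in Multi-Tier Networks with Optimal Communication and Very Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to train a model when features are split across silos and each silo's samples are split across its clients. Gradient methods for this setting use a number of rounds that is polynomial in the inverse accuracy. We show that, for models with a norm-bounded linear first layer, local computation can remove almost all of these rounds at essentially no cost in bits.

Our main result is a two-round protocol in which each silo broadcasts $\tilde O(\varepsilon^{-2})$ bits, regardless of the number of samples and features. Afterwards, every silo knows the training loss of any fixed analytic model to within $\varepsilon$ at all parameter values, so the silos can reach a global $\varepsilon$-minimizer with no further exchange. Even for least squares, no number of rounds improves this cost, and a single round requires $\Omega(\varepsilon^{-3})$ bits.

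We also determine the optimal cost for three other classes of losses. It is $\tilde\Theta(\varepsilon^{-2})$ for smooth convex losses, attained in $O(\log\log(1/\varepsilon))$ rounds. It is $\tilde\Theta(\varepsilon^{-3})$ for smooth losses and $\tilde\Theta(\varepsilon^{-4})$ for Lipschitz losses, both attained in one round.

## 1 Introduction

Organizations that serve the same people often record different facts about them. Vertical federated learning lets such organizations, called silos, train a joint model while each keeps its own features. The loss on a single sample depends on every silo, so training methods repeatedly exchange per-sample embeddings. Each exchange crosses organizational boundaries and is slow.

Das, Castiglia, Wang and Patterson [1] modeled this problem as a two-tier network, in which each silo consists of a hub and clients that share its samples. Their algorithm, Tiered Decentralized Coordinate Descent (TDCD), takes $Q$ local steps between exchanges. It reaches squared gradient norm $O(1/\sqrt R)$ after $R$ rounds. Local steps help in their experiments, but this guarantee does not improve with $Q$.

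This leaves a basic question. *How many rounds can local computation remove, and how many extra bits does removing them cost?*

We answer it for models whose first layer is linear and norm-bounded. These include linear models, kernel machines and fully connected split networks. We measure accuracy by the excess loss $\varepsilon$ over the *global* minimum. For each class in Table 1, the smallest cost achievable with unlimited interaction is achieved, up to logarithmic factors, with almost none.

| Loss | Optimal bits per hub | Rounds that suffice | Theorems |
|---|---|---|---|
| Analytic, possibly non-convex | $\tilde\Theta(\varepsilon^{-2})$ | 2 (and 1 does not) | 1, 4 |
| Smooth and convex | $\tilde\Theta(\varepsilon^{-2})$ | $O(\log\log(1/\varepsilon))$ | 3, 4 |
| Smooth, possibly non-convex | $\tilde\Theta(\varepsilon^{-3})$ | 1 | 2, 5 |
| Lipschitz, possibly non-convex | $\tilde\Theta(\varepsilon^{-4})$ | 1 | 2, 5 |

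*Table 1. Worst-case cost of reaching a global $\varepsilon$-minimizer.*

Our contributions are as follows.

1. We give a two-round protocol that estimates all low-degree moments of the joint data, uniformly over directions. Its messages do not depend on the model, so one execution serves all analytic models.
2. We give a one-round protocol for smooth non-convex losses.
3. For smooth convex losses, we show that $Q$ local steps per epoch give optimization error $O(1/Q)$ after $O(\log\log Q)$ rounds.
4. We prove matching lower bounds on the number of bits for arbitrary randomized protocols.

### 1.1 Related Work

Local steps for vertical learning were analyzed in [2] and extended to two tiers in [1]. For smooth convex losses, accelerated mini-batch SGD [3] uses $O(\varepsilon^{-2})$ embeddings and $O(\varepsilon^{-1/2})$ rounds. Polynomial round lower bounds are known for restricted classes of algorithms, under both feature partitions [4] and sample partitions [5, 6]. Our protocols lie outside those classes.

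DUAL-LOCO [7] trains convex models in one round by exchanging random projections, with guarantees that depend on the rank of the data. Our one-round protocol also uses random projections, but only for directions of low variance. Closest to our two-round protocol is the work of Rahmani et al. [8]. They estimate covariance matrices from feature-split data at a dimension-dependent cost and observe that interaction helps. Our protocol handles moments of all degrees, and its cost does not depend on the dimension.

The bit complexity of distributed optimization was introduced in [9]. Later results concern sample partitions [10, 11] and feature-distributed sparse regression [12].

We borrow several techniques.

- Algorithm 1 uses multilevel Monte Carlo [13] and hyperbolic cross truncation [14].
- Algorithm 3 is a combination of known ideas: proximal SVRG [15], running its inner loop locally [16], unrolling steps through a Gram matrix [17], and doubly exponential progress across epochs [18].
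- Lemma 4 combines the direct-sum method of [19] with the link between discrepancy and information cost in [20]. Lemma 5 uses sparse random codes as in [21].

### 1.2 Paper Outline

Section 2 defines the model and Section 3 presents the algorithms. Section 4 states their guarantees, Section 5 states the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 System Model and Problem Formulation

### 2.1 System Architecture and Training Data

We use the architecture of [1]. There are $N\ge2$ silos, and silo $j$ has a hub and $K_j$ clients. Sample $p\in\{1,\dots,M\}$ has features $x^p=(x_1^p,\dots,x_N^p)$ with $\|x^p\|\le1$, and a label $y^p\in[-1,1]$. The block $x_j^p\in\mathbb R^{D_j}$ is stored with the label at one client of silo $j$. The assignment of samples to clients is arbitrary. A block may be the output of any fixed local feature map, so $D_j$ may be very large.

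In a *round*, all hubs simultaneously broadcast bit strings of prescribed lengths. The *cost* of a protocol is the largest total number of bits broadcast by one hub. The hubs share a random seed, as in TDCD. We do not charge for local computation or for traffic inside a silo.

We write $\mathbb E$ for the average over the data set and $\mathbb E_S$ for the average over a list $S$ of sample IDs. We write $\mathbf E$ for all other expectations. The letter $C$ denotes absolute constants.

### 2.2 Model Formulation and Loss Function

A model is a pair $\theta=(W,\omega)$. The first layer is $W=[W_1,\dots,W_N]$ with $W_j\in\mathbb R^{d_1\times D_j}$, and $\omega\in\mathbb R^{d_2}$ holds the remaining parameters. Put $d=d_1+d_2$. The feasible set $\Theta$ consists of the models with $\|W\|_F\le1$ and $\|\omega\|\le1$ in which each $W_j$ vanishes outside a prescribed set $I_j$ of rows. The objective is
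$$
\mathcal L(\theta)=\mathbb E\,\ell\Big(\sum_{j=1}^N W_jx_j,\ \omega;\ y\Big).
$$
We write $\mathcal L_S$ for the same expression with $\mathbb E_S$.

If every $I_j$ contains all rows and $d_2=0$, this is a generalized linear model. If the sets $I_j$ are disjoint, $\ell$ can apply a separate subnetwork to each silo's rows and add the results. This gives the objective of [1] for fully connected networks. Other norm bounds are absorbed by rescaling $\ell$.

At the end of a protocol, hub $j$ outputs $W_j$ and hub 1 also outputs $\omega$. The protocol is *$\varepsilon$-accurate* if, on every data set, with probability at least $2/3$, the output lies in $\Theta$ and satisfies $\mathcal L(\theta)\le\min_\Theta\mathcal L+\varepsilon$.

## 3 Proposed Algorithms

The first two algorithms work in *principal coordinates*. Hub $j$ obtains $\mathbb E\,x_jx_j^\top$ by adding its clients' sums. It then expresses $x_j$ and $W_j$ in the eigenbasis of this matrix, in order of decreasing eigenvalue. The basis never leaves the silo, and the change of basis preserves $\Theta$.

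Let $P_i$ be the projection that keeps the first $2^i-1$ coordinates of every block, so that $P_0=0$. Whenever the hubs choose an eigenbasis or a minimizer from broadcast data, they all use the same rule. Numbers are sent with logarithmically many bits, as specified in the proofs.

**Algorithm 1: Tiered Moment Exchange.** The parameters are a degree $r_0\ge2$ and a depth $\Lambda$. Put $n=4^\Lambda$.

1. Pass to principal coordinates and replace $x$ by $P_{2\Lambda}x$. For $l=1,\dots,\Lambda$, draw a list $S_l$ of $n2^{-l}$ independent uniform sample IDs.
2. **Round 1.** Hub $j$ broadcasts $\mathbb E x_j$, and the embeddings $P_lx_j^p$ for all $l$ and all $p\in S_l$.
3. For each triple $\kappa=(l,r,\alpha)$ with $2\le r\le r_0$ and $0\le\alpha\le r-2$, every hub evaluates on $S_l$ the vector
$$
\psi_\kappa=\big((P_l-P_{l-1})x\big)\otimes(P_{l-1}x)^{\otimes\alpha}\otimes(P_lx)^{\otimes(r-2-\alpha)}.
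$$
It computes orthonormal eigenvectors $f_{\kappa,1},f_{\kappa,2},\dots$ of $\mathbb E_{S_l}\psi_\kappa\psi_\kappa^\top$ for the nonzero eigenvalues, in decreasing order.
4. **Round 2.** For each $\kappa$ and $s$, with $i=\lfloor\log_2s\rfloor$, hub $j$ broadcasts its block of
$$
g_{\kappa,s}=\mathbb E_{S_l}\big[\langle f_{\kappa,s},\psi_\kappa\rangle\,P_{2\Lambda-i}(I-P_{l-1})x\big].
$$
5. Put $w_\kappa=(\alpha+1)P_lw+r(I-P_l)w$. Every hub forms the polynomials
$$
\hat\mu_1(w)=\langle w,\mathbb Ex\rangle,\qquad
\hat\mu_r(w)=\sum_{l,\alpha,s}\langle f_{\kappa,s},w^{\otimes(r-1)}\rangle\,\langle g_{\kappa,s},w_\kappa\rangle .
$$

The polynomial $\hat\mu_r(w)$ estimates $\mathbb E\langle w,x\rangle^r$. To see the idea, split $x$ into the bands $(P_l-P_{l-1})x$ and expand the power. Consider a product whose *second highest* band is $l$. It has two factors of variance $O(2^{-l})$, so $n2^{-l}$ samples suffice to estimate it. All but one of its factors are determined by $2^l$ coordinates per silo. The remaining factor enters linearly, so its owner can average it locally. Each level therefore needs only $n$ numbers in the first round.

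**Algorithm 2: One-round training.** The parameters are $n$ and $k=2^i$.

1. Draw a list $S$ of $n$ independent uniform IDs, and pass to the principal coordinates of $S$. Put $z=(I-P_i)x$. Let $\Gamma_j\in\mathbb R^{k\times D_j}$ have independent $\mathcal N(0,1/k)$ entries.
2. **Round 1.** Hub $j$ broadcasts $P_ix_j^p$ and $\Gamma_jz_j^p$ for all $p\in S$.
3. For $(U,\omega)\in\Theta$ with $U=UP_i$, let $G_j(U,\omega)$ be the matrix $\mathbb E_S[\nabla_a\ell(Ux,\omega;y)z_j^\top]$ with the rows outside $I_j$ set to zero. Every hub minimizes
$$
\mathcal L_S(U,\omega)-\sum_j\rho_j\|G_j(U,\omega)\Gamma_j^\top\|_F
$$
over such $(U,\omega)$ and over $\rho_j\ge0$ with $\|U\|_F^2+\sum_j\rho_j^2\le1$.
4. Hub $j$ outputs $W_j=U_j-\rho_jG_j/\|G_j\|_F$, where $0/0=0$.

**Algorithm 3: Local steps for convex losses.** The parameters are $n$, the number $Q$ of local steps and the number $T$ of epochs. Draw a list $S$ of $n$ independent uniform IDs and set $\bar W=0$. Write $\ell_p(W)=\ell(Wx^p;y^p)$. Epoch $s=0,\dots,T-1$ proceeds as follows.

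1. **First round.** Hub $j$ broadcasts $\bar W_jx_j^p$ for all $p\in S$. It then computes its block of $G=\nabla\mathcal L_S(\bar W)$.
2. **Second round.** Draw $p_1,\dots,p_Q$ independently and uniformly from $S$. Hub $j$ broadcasts its additive share of $\|\bar W\|_F^2$, $\langle\bar W,G\rangle$ and $\|G\|_F^2$, and of all $Gx^{p_t}$ and $\langle x^{p_t},x^{p_{t'}}\rangle$.
3. Starting from $W^0=\bar W$, every hub simulates
$$
W^t=\mathrm{Proj}_\Theta\big(W^{t-1}-\eta_s[\nabla\ell_{p_t}(W^{t-1})-\nabla\ell_{p_t}(\bar W)+G]\big),\qquad t=1,\dots,Q.
$$
Each iterate has the form $\lambda\bar W+\lambda'G+\sum_tc_t(x^{p_t})^\top$, and the broadcast numbers determine its coefficients.
4. Hub $j$ replaces $\bar W_j$ by its block of $\frac1Q\sum_{t=1}^QW^t$.

*Remark 1.* Each round needs a constant number of exchanges between a hub and its clients. In Algorithms 1 and 2, clients upload embeddings and sums over their samples. In Algorithm 3, a hub also collects its own silo's blocks of the $Q$ chosen samples. These messages can reveal more about an individual than those of TDCD, and we make no privacy claim.

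## 4 Convergence Analysis

Each theorem uses one of the following assumptions.

**Assumption 1 (Lipschitz).** For every $y$, the loss is 1-Lipschitz in $(a,\omega)$ on the set $\|a\|\le1$, $\|\omega\|\le1$.

**Assumption 2 (Smooth).** Assumption 1 holds, and the gradient of the loss is 1-Lipschitz on the same set.

**Assumption 3 (Smooth and convex).** Assumption 1 holds, $d_2=0$, and every $I_j$ contains all rows. For every $y$, the loss is convex with 1-Lipschitz gradient on $\mathbb R^{d_1}$.

**Assumption 4 (Analytic).** The loss is a power series $\sum_\beta c_\beta(\omega)(a,y)^\beta$ with continuous coefficients, and $\sum_\beta|c_\beta(\omega)|3^{|\beta|}\le A$ for all $\|\omega\|\le1$.

Assumption 4 holds with a finite $A$ whenever $\ell$ is an entire function. Examples are least squares, and networks with polynomial, erf or GELU activations under the square loss.

The notation $\tilde O$ hides powers of logarithms of $N$ and of the displayed parameters. No bound depends on $M$, $D_j$ or $K_j$. The following is our main result.

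**Theorem 1.** *Let $\delta,\varepsilon\in(0,1)$ and $A\ge1$.*

*(a) For a suitable $\Lambda$, Algorithm 1 has cost $\tilde O(r_0^8/\delta^2)$, and with probability at least $2/3$,*
$$
\big|\hat\mu_r(w)-\mathbb E\langle w,x\rangle^r\big|\le\delta/2\qquad\text{for all }1\le r\le r_0\text{ and all }\|w\|\le1.
$$

*(b) With two rounds and cost $\tilde O(A^2/\varepsilon^2)$, the hubs can agree on a synthetic data set in principal coordinates with the following property. With probability at least $2/3$, its objective $\mathcal L_{\rm syn}$ satisfies*
$$
\sup_{\theta\in\Theta}|\mathcal L_{\rm syn}(\theta)-\mathcal L(\theta)|\le\varepsilon/2
$$
*simultaneously for all losses that satisfy Assumption 4. Minimizing $\mathcal L_{\rm syn}$ locally is an $\varepsilon$-accurate two-round protocol.*

**Theorem 2.** *There is an $\varepsilon$-accurate one-round protocol of cost $\tilde O(d^2/\varepsilon^3)$ under Assumption 2, and one of cost $\tilde O(d^2/\varepsilon^4)$ under Assumption 1.*

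**Theorem 3.** *Under Assumption 3 and with suitable step sizes, the output of Algorithm 3 after $2T$ rounds satisfies*
$$
\mathbf E\big[\mathcal L_S(\bar W)-\min_\Theta\mathcal L_S\big]\le324\,Q^{-1+2^{-T}}.
$$
*Consequently, there is an $\varepsilon$-accurate protocol with $O(\log\log(1/\varepsilon))$ rounds and cost $\tilde O(d^2/\varepsilon^2)$.*

*Remark 2.* Algorithm 3 runs in polynomial time. So does Algorithm 1 for least squares, where the hubs minimize the quadratic given by $\hat\mu_2$ over a ball. In general, Theorems 1(b) and 2 leave the hubs with local problems that may be intractable. They bound communication and not running time.

*Remark 3.* The constant $A$ can grow very quickly with the depth and weight bounds of a network. Theorems 2 and 3 depend only polynomially on the Lipschitz and smoothness constants. The analysis in [1] allows more general local models than ours, such as convolutional ones, but guarantees only approximate stationarity.

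## 5 Lower Bounds

The results below hold for every $N\ge2$ and all sufficiently small $\varepsilon$. They place no restriction on how messages are computed. The first concerns the square loss, which satisfies all four assumptions after division by 4.

**Theorem 4.** *Let $d_1=1$, $d_2=0$ and $\ell=(a-y)^2$.*

*(a) Every $\varepsilon$-accurate protocol has cost $\Omega(\varepsilon^{-2})$, whatever its number of rounds.*

*(b) Every $\varepsilon$-accurate one-round protocol has cost $\Omega(\varepsilon^{-3})$.*

Together with Theorems 1 and 2, this determines the cost of vertical least squares for every number of rounds. It is $\tilde\Theta(\varepsilon^{-3})$ for one round and $\tilde\Theta(\varepsilon^{-2})$ for two or more.

Without convexity or analyticity, interaction saves at most logarithmic factors in the worst case.

**Theorem 5.** *For each $\varepsilon$ there is a loss satisfying Assumption 2, with $d_1=1$ and $d_2=O(\log(1/\varepsilon))$, for which every $\varepsilon$-accurate protocol has cost $\Omega(\varepsilon^{-3})$, whatever its number of rounds. The same holds under Assumption 1 with $\Omega(\varepsilon^{-4})$.*

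## 6 Conclusion

For four classes of losses, we determined the number of bits that silos must exchange, up to logarithmic factors. In each case, one, two or doubly logarithmically many rounds suffice to attain it. Two questions remain open here. We do not know whether a constant number of rounds suffices for every smooth convex loss. We also have not determined the trade-off between rounds and bits for non-smooth convex losses.

## A Proofs of the Theorems and Supporting Lemmas

### A.1 Supporting Lemmas

For a vector-valued function $v$ of the sample, put $\sigma^2(v)=\|\mathbb E\,vv^\top\|$ and $\sigma_S^2(v)=\|\mathbb E_Svv^\top\|$, in operator norm. Put $\tau_j=\mathbb E\|x_j\|^2$, so that $\sum_j\tau_j\le1$.

**Lemma 1.** *In principal coordinates, $\sigma^2((I-P_i)x_j)\le2^{-i}\tau_j$ and $\sigma^2((I-P_i)x)\le2^{-i}$.*

*Proof.* The $2^i$-th eigenvalue of a positive semidefinite matrix of trace $\tau_j$ is at most $2^{-i}\tau_j$. For a unit vector $w$, the triangle and Cauchy–Schwarz inequalities then give
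$$
\big(\mathbb E\langle w,(I-P_i)x\rangle^2\big)^{1/2}\le\sum_j\|w_j\|\sqrt{2^{-i}\tau_j}\le2^{-i/2}.\qquad\blacksquare
$$

**Lemma 2.** *Let $u,v$ take values in unit balls of dimension at most $D$, with $\sigma^2(u),\sigma^2(v)\le\lambda$. Let $S$ consist of $m$ independent uniform IDs. With probability at least $1-2De^{-t}$,*
$$
\|\mathbb E_Suv^\top-\mathbb Euv^\top\|\le\sqrt{2\lambda t/m}+4t/(3m).
$$
*For $v=u$, this implies $\sigma_S^2(u)\le2\lambda+2t/m$.*

*Proof.* We use the matrix Bernstein inequality [22, Theorem 1.6]. It concerns independent centered matrices $Z_p$ with $\|Z_p\|\le B$, such that $\sum\mathbf EZ_pZ_p^\top$ and $\sum\mathbf EZ_p^\top Z_p$ have norm at most $V$. It states that
$$
\Pr\Big(\big\|\sum Z_p\big\|\ge s\Big)\le2D\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).
$$
Here we may take $B=2$ and $V=m\lambda$, because $\mathbb E\|v\|^2uu^\top\preceq\lambda I$ and $\mathbb E\|u\|^2vv^\top\preceq\lambda I$. ∎

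The *width* of a set $\mathcal T$ is $\mathrm w(\mathcal T)=\mathbf E\sup_{v\in\mathcal T}\langle\xi,v\rangle$, where $\xi$ is a standard Gaussian vector. The Sudakov–Fernique inequality [23] states that a centered Gaussian process with smaller increments has a smaller expected supremum. In particular, a $\lambda$-Lipschitz map increases width by a factor of at most $\lambda$.

**Lemma 3.** *(a) For any $n$ samples and any 1-Lipschitz functions $\phi_p$, the set*
$$
\big\{n^{-1/2}(\phi_p(Wx^p,\omega))_{p\le n}:(W,\omega)\in\Theta\big\}
$$
*has width at most $\sqrt{2d}$.*

*(b) Under Assumption 1, let $S$ consist of $n\ge Cd/\varepsilon^2$ independent uniform IDs. With probability at least $0.9$, every $\varepsilon/2$-minimizer of $\mathcal L_S$ is an $\varepsilon$-minimizer of $\mathcal L$.*

*Proof.* The set in (a) is a 1-Lipschitz image of $\{n^{-1/2}(Wx^p,\omega)_{p\le n}\}$. For standard Gaussians $\xi_p\in\mathbb R^{d_1}$ and $\xi_p'\in\mathbb R^{d_2}$, the width of the latter set is at most
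$$
n^{-1/2}\,\mathbf E\Big[\big\|\sum_p\xi_p(x^p)^\top\big\|_F+\big\|\sum_p\xi_p'\big\|\Big]\le\sqrt{d_1}+\sqrt{d_2}\le\sqrt{2d}.
$$
By symmetrization and (a), both $\mathbf E\sup_\Theta(\mathcal L-\mathcal L_S)$ and $\mathbf E\sup_\Theta(\mathcal L_S-\mathcal L)$ are at most $C\sqrt{d/n}$. The sum of the two suprema is nonnegative, so Markov's inequality gives (b). ∎

The next two lemmas are used only for Theorem 5. Let $\mu$ be a distribution on $\{\pm1\}^m$. Two parties hold sign matrices $Y,Z\in\{\pm1\}^{J\times m}$, one each. Under $\mathcal D_0$, the matrices are independent and uniform. Under $\mathcal D_i$, row $Z_i$ is replaced by the entrywise product $Y_i\odot z$, with an independent $z\sim\mu$.

**Lemma 4.** *Suppose that $|\mathbf E_\mu\prod_{t\in F}z_t|\le2^{-\lambda}$ for every nonempty set $F$. For every protocol that exchanges at most $b$ bits, there is an $i$ such that its transcripts under $\mathcal D_0$ and $\mathcal D_i$ have total variation distance at most*
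$$
2(b/J+2)/\lambda+2^{-\lambda/2}.
$$

*Proof.* Include all random coins in the transcript $\Pi$. Under $\mathcal D_0$ the rows are independent, so some $i$ has $I(\Pi;Y_i)+I(\Pi;Z_i)\le b/J$.

Let $f_\Pi$ and $g_\Pi$ be the posterior densities of $Y_i$ and $Z_i$ under $\mathcal D_0$, relative to the uniform distribution. The inputs consistent with a transcript form a rectangle. Hence the law of $\Pi$ given $(Y_i,Z_i)=(u,v)$ has density $f_\Pi(u)g_\Pi(v)$ relative to its law under $\mathcal D_0$. This conditional law is the same under $\mathcal D_i$. The likelihood ratio of the transcripts is therefore
$$
L(\Pi)=\mathbf E_{u,z}\,f_\Pi(u)\,g_\Pi(u\odot z),
$$
where $u$ is uniform and $z\sim\mu$.

Set $f_\Pi$ and $g_\Pi$ to zero wherever they exceed $2^{\lambda/2}$, and let $e_1(\Pi)$ and $e_2(\Pi)$ be the masses removed. The truncated functions have squared $L^2$ norm at most $2^{\lambda/2}$. Fourier expansion and Cauchy–Schwarz give
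$$
L(\Pi)\ge(1-e_1)(1-e_2)-2^{-\lambda}2^{\lambda/2}.
$$
The positive part of $\log_2f_\Pi(Y_i)$ has mean at most $I(\Pi;Y_i)+1$, because $s\log_2(1/s)\le1$ on $[0,1]$. The same holds for $g_\Pi$. By Markov's inequality, $\mathbf E(e_1+e_2)\le2(b/J+2)/\lambda$. The total variation distance equals $\mathbf E_{\mathcal D_0}(1-L)_+$, which gives the claim. ∎

**Lemma 5.** *There is a constant $c_0>0$ such that, for $m=1024k$, some matrix $G\in\{0,1\}^{m\times k}$ has at most three ones per row and has no nonempty set of at most $c_0m$ rows that sums to zero modulo 2. For uniform $z\in\{\pm1\}^m$, with probability at least $1-e^{-3k}$,*
$$
\sup_{h\in\mathbb R^k}\frac1m\sum_tz_t\cos((Gh)_t)\le\frac14.\tag{1}
$$

*Proof.* Let each row be the sum modulo 2 of three independent uniform basis vectors. If $s$ rows sum to zero, at least half of their $3s$ draws repeat an earlier draw. The probability that this happens for some set of $s$ rows is at most
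$$
(em/s)^s\,8^s\,(3s/k)^{3s/2}\le\big(C\sqrt{s/m}\big)^s.
$$
For small $c_0$, the sum over $1\le s\le c_0m$ is less than one.

For (1), round each coordinate of $h$ modulo $2\pi$ to one of 76 equally spaced values. This changes each $(Gh)_t$ by at most $1/8$. At a fixed grid point, Hoeffding's inequality shows that the average exceeds $1/8$ with probability at most $e^{-m/128}$. Finally, $76^ke^{-8k}\le e^{-3k}$. ∎

### A.2 Proof of Theorem 1

**Step 1: Decomposition.** By Lemma 1, replacing $x$ by $P_{2\Lambda}x$ changes $\mathbb E\langle w,x\rangle^r$ by at most $r/\sqrt n$. We work with the truncated vector, whose dimension is at most $Nn$. The case $r=1$ is then immediate.

Fix $r\ge2$ and $\|w\|\le1$. Put $a=\langle w,x\rangle$ and $a_l=\langle w,P_lx\rangle$, and define
$$
F_l=a_l^r+ra_l^{r-1}(a-a_l).
$$
Then $F_0=0$. By Taylor's theorem and Lemma 1,
$$
|\mathbb Ea^r-\mathbb EF_\Lambda|\le r^2\,\mathbb E(a-a_\Lambda)^2\le r^2/\sqrt n.
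$$
Write $b=a_{l-1}$ and $c=a_l$. Then
$$
\begin{aligned}
F_l-F_{l-1}&=\big[c^r-b^r-rb^{r-1}(c-b)\big]+r(c^{r-1}-b^{r-1})(a-c)\\
&=\sum_{\alpha=0}^{r-2}(c-b)\,b^\alpha c^{r-2-\alpha}\,\big[(\alpha+1)(c-b)+r(a-c)\big].
\end{aligned}
$$
Put $z_l=(I-P_{l-1})x$. The summand equals $\langle w^{\otimes(r-1)},\psi_\kappa\rangle\langle z_l,w_\kappa\rangle$. With $B_\kappa=\mathbb E\,\psi_\kappa z_l^\top$, we obtain
$$
\mathbb EF_\Lambda=\sum_{l,\alpha}\langle w^{\otimes(r-1)},B_\kappa w_\kappa\rangle,\qquad\|w_\kappa\|\le r.\tag{2}
$$
The estimate $\hat\mu_r(w)$ is the same sum with $B_\kappa$ replaced by $\tilde B_\kappa=\sum_sf_{\kappa,s}g_{\kappa,s}^\top$. It remains to bound $\|\tilde B_\kappa-B_\kappa\|$.

**Step 2: Sampling error.** Lemma 1 gives $\sigma^2(z_l)\le2^{1-l}$. Write $\psi_\kappa=u\otimes v$ with $u=P_lz_l$ and $\|v\|\le1$. For any matrix $H$,
$$
\mathbb E\langle H,u\otimes v\rangle^2\le\mathbb E\|H^\top u\|^2\le2^{1-l}\|H\|_F^2.
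$$
Hence $\sigma^2(\psi_\kappa)\le2^{1-l}$ as well.

Let $\hat B_\kappa=\mathbb E_{S_l}\psi_\kappa z_l^\top$ and $t=Cr_0\log(Nn)$. Note that $|S_l|=n2^{-l}\ge\sqrt n\ge2^l$. We apply Lemma 2 with a union bound over $O(r_0^2\Lambda^2)$ events, each in dimension at most $(Nn)^{r_0}$. With probability at least $2/3$, for all $\kappa$ and all $0\le i\le2\Lambda$,
$$
\|\hat B_\kappa-B_\kappa\|\le\frac{4t}{\sqrt n},\qquad
\sigma_{S_l}^2(\psi_\kappa)\le6t\,2^{-l},\qquad
\sigma_{S_l}^2\big((I-P_{2\Lambda-i})z_l\big)\le\frac{2(2^i+t2^l)}n.\tag{3}
$$

**Step 3: Truncation error.** Let $\Pi_i$ project onto the span of the vectors $f_{\kappa,s}$ with $2^i\le s<2^{i+1}$. There are at most $|S_l|\le n/2$ eigenvectors, so $i$ takes at most $2\Lambda$ values. By construction,
$$
\hat B_\kappa-\tilde B_\kappa=\sum_i\Pi_i\hat B_\kappa(I-P_{2\Lambda-i}).
$$
The matrix $\mathbb E_{S_l}\psi_\kappa\psi_\kappa^\top$ has trace at most one, so its $s$-th eigenvalue is at most $1/s$. Cauchy–Schwarz and (3) give
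$$
\|\Pi_i\hat B_\kappa(I-P_{2\Lambda-i})\|^2\le\min\{2^{-i},\,6t2^{-l}\}\cdot\frac{2(2^i+t2^l)}n\le\frac{2+12t^2}n.
$$
Therefore $\|\tilde B_\kappa-B_\kappa\|\le12\Lambda t/\sqrt n$. Substituting in (2), the total error is at most
$$
Cr_0^3\Lambda^2\log(Nn)/\sqrt n,\tag{4}
$$
for both the truncated and the original data. The least $\Lambda$ for which (4) is at most $\delta/2$ has $n=\tilde O(r_0^6/\delta^2)$.

**Step 4: Cost and precision.** In Round 1, a hub sends at most $(\Lambda+1)n$ numbers. In Round 2, it sends at most $2^i\cdot n2^{-i}=n$ numbers for each pair $(\kappa,i)$. The total is $O(r_0^2\Lambda^2n)$ numbers, all in $[-1,1]$.

Round the first messages toward zero, using $O(\log(Nnr_0))$ bits each. Then each $\psi_\kappa$ stays in the unit ball and moves by at most $1/n$. This changes $\hat B_\kappa$ and $\sigma_{S_l}^2(\psi_\kappa)$ by at most $2/n$, and Step 3 applies to the rounded vectors and their eigenbasis. Rounding the second messages to the same order of precision changes $\tilde B_\kappa$ by at most $1/n$. These errors only affect the constant in (4). This proves (a).

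**Step 5: Synthetic data.** Apply (a) to $\bar x=(x,y)/\sqrt2$. The label is treated as one more block, of dimension one and with its original basis, which hub 1 handles. Take $\delta=\varepsilon/(2A)$ and $r_0=\lceil\log_2(1/\delta)\rceil$.

The hubs choose a finite data set in the unit ball of the range of $P_{2\Lambda}$ whose moments up to degree $r_0$ are uniformly within $\delta/2$ of the $\hat\mu_r$. On the event (3), the truncated data is such a set, so a choice exists. The true and synthetic moments then differ by at most $\delta$.

By Banach's theorem [25], the norm of a symmetric multilinear form on a Euclidean space equals the supremum of its absolute value on the diagonal. So for unit vectors $w_1,\dots,w_r$ and $r\le r_0$, the two averages of $\prod_i\langle w_i,\bar x\rangle$ differ by at most $\delta$. For $r>r_0$, they differ by at most $2\le2^r\delta$.

Each coordinate of $(Wx,y)$ has the form $\sqrt2\langle w,\bar x\rangle$ with $\|w\|\le1$. Hence, for all $\theta\in\Theta$,
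$$
|\mathcal L_{\rm syn}(\theta)-\mathcal L(\theta)|\le\delta\sum_\beta|c_\beta(\omega)|(2\sqrt2)^{|\beta|}\le A\delta=\varepsilon/2.
$$
All hubs compute the same minimizer of $\mathcal L_{\rm syn}$, and each converts its own block back to its original coordinates. ∎

### A.3 Proof of Theorem 2

Take $n=\lceil Cd/\varepsilon^2\rceil$. By Lemma 3(b), it suffices to minimize $\mathcal L_S$ to within $\varepsilon/2$ with probability at least $0.8$.

Under Assumption 1, each silo's part of $S$ spans at most $n$ dimensions. Each hub broadcasts these $n^2$ principal coordinates with logarithmic precision, and the hubs minimize $\mathcal L_S$ locally.

Under Assumption 2, run Algorithm 2, and define $\tau_j$ with respect to $S$. Write $W=U+V$ with $U=WP_i$. Smoothness, and Lemma 1 applied to each row of $V$, give
$$
\Big|\mathcal L_S(W,\omega)-\mathcal L_S(U,\omega)-\sum_j\langle V_j,G_j(U,\omega)\rangle\Big|\le\tfrac12\mathbb E_S\|Vz\|^2\le\frac1{2k}.\tag{5}
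$$
Define
$$
F(U,\omega,\rho)=\mathcal L_S(U,\omega)-\sum_j\rho_j\|G_j\|_F,\qquad
e_j=\sup_{U,\omega}\big|\|G_j\Gamma_j^\top\|_F-\|G_j\|_F\big|.
$$
By (5), every feasible model has $\mathcal L_S\ge F-1/(2k)$ at $\rho_j=\|V_j\|_F$. The output is feasible, because the rows of $G_j$ are orthogonal to those of $U_j$, and it has $\mathcal L_S\le F+1/(2k)$. The function minimized by the hubs is within $(\sum_je_j^2)^{1/2}$ of $F$. The excess loss on $S$ is therefore at most
$$
1/k+2\Big(\sum_je_j^2\Big)^{1/2}.
$$

To bound $e_j$, let $Z_j$ be the matrix with rows $z_j^p/\sqrt n$. By Lemma 1, $\|Z_j\|^2\le\tau_j/k$. A row $s\in I_j$ of $G_j$ equals $Z_j^\top c$, where
$$
c=n^{-1/2}\big(\partial_{a_s}\ell(Ux^p,\omega;y^p)\big)_{p\in S}.
$$
These vectors $c$ have norm at most one, and by Lemma 3(a) they form a set of width at most $\sqrt{2d}$. The row therefore ranges over a set $\mathcal T$ of radius at most $\sqrt{\tau_j/k}$ and width at most $\sqrt{2d\tau_j/k}$. This set is independent of $\Gamma_j$.

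The matrix deviation inequality [24] states that, for $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{v\in\mathcal T}\big|\|\Gamma_jv\|-\|v\|\big|\le\frac C{\sqrt k}\Big(\mathrm w(\mathcal T)+t\sup_{v\in\mathcal T}\|v\|\Big).
$$
Integrating the tail and summing over rows gives $\mathbf Ee_j^2\le Cd^2\tau_j/k^2$. Hence $\mathbf E\sum_je_j^2\le Cd^2/k^2$. For a suitable $k=O(d/\varepsilon)$, the excess loss on $S$ is at most $\varepsilon/4$ with probability at least $0.9$.

Each hub sends at most $2nk=O(d^2/\varepsilon^3)$ numbers. With probability at least $0.99$, all of them have magnitude $O(\sqrt{\log(Nnk)})$. Rounding to $O(\log(Nd/\varepsilon))$ bits perturbs the minimized function and the matrices $G_j$ uniformly by an arbitrarily small inverse polynomial. Using a perturbed matrix $\tilde G_j$ in the last step changes $\langle V_j,G_j\rangle$ by at most $2\rho_j\|\tilde G_j-G_j\|_F$. Rounding thus adds at most $\varepsilon/4$. ∎

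### A.4 Proof of Theorem 3

Fix $S$. Let $W^*$ minimize $\mathcal L_S$ on $\Theta$, and put $\Delta(W)=\mathcal L_S(W)-\mathcal L_S(W^*)$. In this proof, all norms are Frobenius norms.

Each $\ell_p$ is convex and 1-smooth, so
$$
\|\nabla\ell_p(W)-\nabla\ell_p(W^*)\|^2\le2\big[\ell_p(W)-\ell_p(W^*)-\langle\nabla\ell_p(W^*),W-W^*\rangle\big].
$$
By optimality of $W^*$, the average of the right side over $S$ is at most $2\Delta(W)$. Let $\xi$ be the error of the gradient estimate used at $W$. It has conditional mean zero, and
$$
\mathbf E\|\xi\|^2\le4\big(\Delta(W)+\Delta(\bar W)\big).
$$

For a step from $W$ to $W^+$ with $\eta\le1/8$, convexity, smoothness and the projection inequality give
$$
2\eta\Delta(W^+)\le\|W-W^*\|^2-\|W^+-W^*\|^2-(1-\eta)\|W^+-W\|^2-2\eta\langle\xi,W^+-W^*\rangle.
$$
Split $W^+-W^*=(W^+-W)+(W-W^*)$. By Young's inequality, the last two terms together have mean at most $2\eta^2\mathbf E\|\xi\|^2$.

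The coefficients of all iterates are $O(Q)$. With $O(\log(NQd))$ bits per number, each simulated step is therefore within $1/(5Q)$ of an exact step. The hubs keep the iterates feasible by rounding norms upward before projecting. These errors add at most $1/Q$ to the inequality above.

Summing over one epoch, and using $\|\bar W-W^*\|^2\le4$,
$$
(2\eta-8\eta^2)\sum_{t=1}^Q\mathbf E\Delta(W^t)\le5+16\eta^2Q\,\mathbf E\Delta(\bar W).
$$
By convexity, the new average has expected excess loss at most $5/(\eta Q)+16\eta\,\mathbf E\Delta(\bar W)$.

Put $\delta_s=324\,Q^{-1+2^{-s}}$ and $\eta_s=1/(2\sqrt{Q\delta_s})\le1/36$. Initially $\Delta(0)\le1\le\delta_0$. If the expected excess loss is at most $\delta_s$ before an epoch, then afterwards it is at most $18\sqrt{\delta_s/Q}=\delta_{s+1}$. This proves the first claim.

For the second claim, take $Q=\lceil C/\varepsilon\rceil$, $T=\lceil\log_2\log_2Q\rceil$ and $n=\lceil Cd/\varepsilon^2\rceil$. Apply Markov's inequality and Lemma 3(b). In each epoch, a hub sends $O(nd+Qd+Q^2)$ numbers. ∎

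### A.5 Proof of Theorem 4

In all of our hard instances, the labels are fixed and only silos 1 and 2 have nonzero features. The other hubs can be simulated from the transcript and the random coins.

**(a)** Let $n=\lfloor(64\varepsilon)^{-2}\rfloor\ge4$, and let $c\in\{\pm1\}^n$ be uniform. There is one sample for each $p\le n$ and $s=\pm1$, with
$$
x_1=(1+sc_p)/4,\qquad x_2=s\,e_p/2,\qquad y=1/4.
$$
For parameters $w\in\mathbb R$ in silo 1 and $v\in\mathbb R^n$ in silo 2,
$$
\mathcal L-\frac1{32}=\frac18\Big(w-\frac12\Big)^2+\frac{w\langle c,v\rangle}{4n}+\frac{\|v\|^2}{4n}.
$$
At $w=1/2$ and $v=-c/(2\sqrt n)$, this is at most $-1/(32\sqrt n)$. Every $\varepsilon$-minimizer therefore has $|\langle c,v\rangle|\ge\sqrt n/16$.

The data of silo 2 is fixed. Given the coins, a protocol of cost $b$ has at most $2^b$ possible outputs $v$. By Hoeffding's inequality, its success probability is at most $2^{b+1}e^{-n/512}$. Hence $b=\Omega(n)$.

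**(b)** Let $k$ be the largest power of two with $k\le1/(2048\varepsilon)$, and let $n=k^2$. Silo 2 holds a uniform matrix $X\in\{\pm1\}^{n\times k}$. Silo 1 holds a uniformly chosen row $c$ of an $n\times n$ Hadamard matrix with rows $c^1,\dots,c^n$.

Half of the samples are indexed by $p\le n$ and $s=\pm1$, and have
$$
x_1=\big((1+sc_p)/4,\ 0\big),\qquad x_2=sX_p/(2\sqrt k),\qquad y=1/4.
$$
The other half are spread evenly over $t\le k$, and have $x_1=(0,e_t/2)$, $x_2=e_t/2$ and $y=0$.

Let silo 1 have parameters $(w,u)$ and silo 2 have parameters $v$. Put $\gamma=X^\top c/\sqrt{nk}$ and $H=X^\top X/n$. Then
$$
\Phi:=8k\Big(\mathcal L-\frac1{64}\Big)=\frac k2\Big(w-\frac12\Big)^2+w\langle\gamma,v\rangle+v^\top Hv+\|u+v\|^2.
$$

Let $k\to\infty$. The variable $\|\gamma\|^2$ has mean 1 and variance at most $2/k$. Also, $\|H-I\|=O(\sqrt{k/n})$ with probability $1-o(1)$ [23, Theorem 4.6.1]. We may thus condition on $\|\gamma\|=1+o(1)$ and $\|H-I\|=o(1)$.

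The feasible point $(w,u,v)=(1/2,\gamma/4,-\gamma/4)$ has $\Phi=-1/16+o(1)$. So an $\varepsilon$-minimizer has $\Phi\le-1/16+1/256+o(1)$. This forces $w=1/2+o(1)$, and then
$$
\Phi\ge\|v+\gamma/4\|^2+\|u+v\|^2-\frac1{16}-o(1)\ge\frac12\|u-\gamma/4\|^2-\frac1{16}-o(1).
$$
Thus $\|u-\gamma/4\|^2\le1/128+o(1)$, and $\hat u=u/\|u\|$ satisfies $\langle\hat u,\gamma\rangle\ge0.9$. When the protocol fails, we still have $\langle\hat u,\gamma\rangle\ge-\|\gamma\|$, with $\hat u=0$ if $u=0$. For large $k$, it follows that $\mathbf E\langle\hat u,\gamma\rangle\ge1/4$.

In a one-round protocol, the message of hub 2 does not depend on $c$. Let $\hat u^i$ be the normalized output of hub 1 when $c=c^i$. Given the coins, the matrix $B=\sum_ic^i(\hat u^i)^\top$ takes at most $2^b$ values. By orthogonality of the rows $c^i$, each value has $\|B\|_F\le n$. The maximal inequality for sub-Gaussian variables gives
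$$
\frac14\le\mathbf E\langle\hat u,\gamma\rangle=\frac{\mathbf E\langle X,B\rangle}{n\sqrt{nk}}\le\sqrt{\frac{2b\ln2}{nk}}.
$$
Hence $b=\Omega(k^3)=\Omega(\varepsilon^{-3})$. ∎

### A.6 Proof of Theorem 5

We reduce from the problem in Lemma 4. The parameter $\omega$ selects a row index $i$, the first layer copies the rows $Y_i$ and $Z_i$, and the loss tests whether their product is close to a codeword.

**Parameters.** Put $\nu=2$ in the smooth case and $\nu=1$ in the Lipschitz case. Let $m=1024k$ be a large power of two, and set
$$
J=m^\nu,\qquad s=4\sqrt m,\qquad\rho=2\pi s^{1-\nu}\sqrt{J/m}=2\pi\,4^{1-\nu}.
$$
Take $G$ from Lemma 5. Let $\mu$ be the law of $z_t=(-1)^{(G\chi)_t}\xi_t$, where $\chi\in\{0,1\}^k$ is uniform and the $\xi_t$ are independent signs of mean $1/2$. The mean of $\prod_{t\in F}z_t$ is $2^{-|F|}$ if the rows in $F$ sum to zero modulo 2, and zero otherwise. Lemma 4 therefore applies with $\lambda=c_0m$.

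Let $H$ be a $J\times J$ Hadamard matrix, and put $d_2=\log_2J$. By a volume argument, the unit ball of $\mathbb R^{d_2}$ contains points $\omega_1,\dots,\omega_J$ at mutual distance at least $1/2$. Define
$$
\phi_p(\omega)=\sum_iH_{pi}\big(1-16\|\omega-\omega_i\|^2\big)_+^2.
$$
At most one summand is nonzero at any point. So for every $\omega$ there are an index $i$ and a number $\beta\in[0,1]$ with $\phi_p(\omega)=\beta H_{pi}$ for all $p$.

Finally, let $\varphi(t)=t^2$ for $|t|\le\pi$, and $\varphi(t)=2\pi|t|-\pi^2$ otherwise.

**The instance.** Silo 1 holds $Y$ and has parameters $(u,h)\in\mathbb R^m\times\mathbb R^k$. Silo 2 holds $Z$ and has parameters $v\in\mathbb R^m$. There are five groups of $J$ samples each. The first two are indexed by $p\le J$. The other three are spread evenly over $t\le m$. The label encodes the group and the index.

| Value of $a=Wx$ | Loss |
|---|---|
| $\langle(HY)_p,u\rangle/(2\sqrt{Jm})$ | $-\rho\,a\,\phi_p(\omega)$ |
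| $\langle(HZ)_p,v\rangle/(2\sqrt{Jm})$ | $-\rho\,a\,\phi_p(\omega)$ |
| $u_t$ | $s^{-\nu}\varphi(sa)$ |
| $v_t$ | $s^{-\nu}\varphi(sa)$ |
| $(u_t-v_t+(Gh)_t)/4$ | $-s^{-\nu}\cos(4sa)/10$ |

These losses are $O(1)$-Lipschitz, and for $\nu=2$ so are their gradients. Dividing by an absolute constant gives the required assumption and changes $\varepsilon$ only by that constant.

Under every $\mathcal D_i$, including $\mathcal D_0$, each of $Y$ and $Z$ is uniform. The coordinates $\zeta$ of $(HY)_p/\sqrt J$ are independent and satisfy $\mathbf Ee^{\zeta^2/4}\le\sqrt2$, and likewise for $Z$. All feature vectors thus have norm at most one, except with probability $2J\,2^{m/2}e^{-m}=o(1)$. A silo whose features are too long replaces them by zero.

**The optimal value.** Write $\bar u=su$, $\bar v=sv$ and $\bar h=sh$. Since $H^\top H=JI$,
$$
\Phi:=5s^\nu\mathcal L+\frac{\pi^2}2=\frac1m\sum_t\Big[q(\bar u_t,Y_{it})+q(\bar v_t,Z_{it})-\frac1{10}\cos\big(\bar u_t-\bar v_t+(G\bar h)_t\big)\Big],
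$$
where $i$ and $\beta$ are determined by $\omega$, and
$$
q(t,\varsigma)=\varphi(t)-\pi\beta\varsigma t+\pi^2/4.
$$

Under $\mathcal D_i$ with $i\ge1$, choose
$$
\omega=\omega_i,\qquad\bar u=\tfrac\pi2Y_i,\qquad\bar v=\tfrac\pi2Z_i,\qquad\bar h=\pi\chi.
$$
This point is feasible, since $(\pi^2m/2+\pi^2k)/s^2<1$. Both terms $q$ vanish, and the cosine equals $\xi_t$. Hence $\min\Phi\le-0.045$ with probability $1-o(1)$.

For a lower bound under $\mathcal D_0$, put $e(t,\varsigma)=\min\{|t-\pi\varsigma/2|,2\}$. We claim that $q\ge e^2/2$. There are three cases.

- If $|t|\le\pi$ and $\varsigma t\ge0$, then $q\ge(t-\pi\varsigma/2)^2$.
- If $|t|\le\pi$ and $\varsigma t<0$, then $q\ge t^2+\pi^2/4\ge(t-\pi\varsigma/2)^2/2$.
- If $|t|>\pi$, then $q\ge\pi^2/4>2$.

Replacing $\bar u_t$ by $\pi Y_{it}/2$ changes the cosine by at most $e(\bar u_t,Y_{it})$, and likewise for $\bar v_t$. Since $e^2/2-e/10\ge-1/200$,
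$$
\Phi\ge-\frac1{100}-\frac1{10m}\sum_tY_{it}Z_{it}\cos((G\bar h)_t).
$$
Apply (1) to all $J$ products $Y_i\odot Z_i$. Under $\mathcal D_0$, this gives $\min\Phi\ge-0.035$ with probability $1-o(1)$.

**The reduction.** Suppose that $\varepsilon\le s^{-\nu}/2000$, and run an $\varepsilon$-accurate protocol of cost $b$. On success, its output has $\Phi$ within $0.0025$ of the minimum. The hubs then exchange their parameters and their local contributions to the loss. With $O(m\log m)$ further bits, they learn $\Phi$ to within $0.002$. They accept if the output is feasible and their estimate is below $-0.04$, checking feasibility to the same precision. (The lower bound on $\Phi$ under $\mathcal D_0$ does not use the norm constraints.)

They accept with probability $o(1)$ under $\mathcal D_0$, and with probability at least $2/3-o(1)$ under every other $\mathcal D_i$. Lemma 4 gives
$$
2b+O(m\log m)=\Omega(Jm)=\Omega(m^{1+\nu}).
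$$
Taking $m$ as large as possible, $m=\Theta(\varepsilon^{-2/\nu})$, we obtain $b=\Omega(\varepsilon^{-2-2/\nu})$. This is $\Omega(\varepsilon^{-3})$ for $\nu=2$ and $\Omega(\varepsilon^{-4})$ for $\nu=1$. ∎
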